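# A Sharp Over-fitting Threshold for Approximate Inference of the Spectral Mixture Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral mixture (SM) kernel can be trained by drawing a few spectral points from each mixture component and maximizing an evidence lower bound (ELBO), whose KL term is meant to stop over-fitting. We ask how many spectral points this term needs in order to work, and which kernel is learned when it does. For $N$ Gaussian observations on a growing grid, the critical number is exactly the peak-to-average ratio $R$ of the spectral density. A component with fewer than $R$ points collapses to a spurious spectral line and over-fits by $(R+o(1))\log N$ nats. If every component has a fixed number of points larger than $R$, the over-fit vanishes. We prove two further results for arbitrary separated inputs: (1) above the threshold, with $o(N)$ points, the ELBO splits into one explicit kernel alignment problem per component, and the learned weights are proportional to the numbers of points; (2) unless the prior already matches the true components, no number of spectral points gives the ELBO a stationary point near the true parameters.

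## 1 Introduction

A stationary Gaussian process ($\mathcal{GP}$) is determined by its spectral density, so a kernel can be learned in the frequency domain. The SM kernel of Wilson and Adams [1] does this with a Gaussian mixture. Random Fourier features [2] make the computation cheap by replacing the density with finitely many spectral points, but optimizing those points directly can over-fit [3].

Jung, Song and Park [4, 5] proposed a remedy with a distinctive structure. All $m_q$ spectral points of the $q$-th component share one Gaussian variational distribution. Its mean and variance are fitted by an ELBO and then read as the parameters of the SM kernel. They credit the KL term of the ELBO with preventing over-fitting.

In this construction $m_q$ plays two roles. It is a Monte Carlo sample size, and it is also the multiplier of the KL penalty. A number chosen for computational reasons therefore sets the strength of the regularizer. This raises a question: **how large must $m_q$ be for the regularizer to work, and what is then learned?**

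We answer this question when the observation domain grows with $N$. We first find the maximizer of the ELBO when every $m_q$ exceeds a constant $R$. We then show that $R$ is the exact threshold on grids of any dimension, and that increasing the number of points never recovers the true parameters. Earlier analysis gives the sign and order of the random feature bias at fixed parameters and fixed $N$ [6]. Our results determine the optimized parameters, with no compactness restriction on the search. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Spectral Mixture (SM) Kernel

For $\xi=(\mu,\sigma)\in\mathbb R^D\times(0,\infty)^D$, let $\varphi_\xi$ be the density of $\mathcal N(\mu,\operatorname{diag}\sigma^2)$, and define

$$k_\xi(\tau)=\int\cos(2\pi s^T\tau)\,\varphi_\xi(s)\,ds=\exp\Big(-2\pi^2\sum_d\sigma_d^2\tau_d^2\Big)\cos(2\pi\mu^T\tau).$$

Let $K(\xi)$ be its Gram matrix on the inputs $x_1,\dots,x_N$. An SM kernel is $\sum_{q=1}^Q w_qk_{\xi_q}$ with $w_q\ge0$. With noise variance $v>0$, the parameter is $\theta=(w,v,\xi_1,\dots,\xi_Q)$, and the covariance of the outputs is $\Sigma_\theta=vI+\sum_qw_qK(\xi_q)$.

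### 2.2 Random Fourier Features and the Regularized Lower Bound

An *allocation* is a list of positive integers $m_1,\dots,m_Q$ with sum $M$. Draw independent spectral points $s_{qi}\sim\varphi_{\xi_q}$ for $i\le m_q$, and denote their collection by $S$. The features of [4] give the following unbiased estimator of $\Sigma_\theta$:

$$[\Sigma_S]_{jk}=v\,1_{j=k}+\sum_q\frac{w_q}{m_q}\sum_{i=1}^{m_q}\cos\big(2\pi s_{qi}^T(x_j-x_k)\big).$$

The points of component $q$ have a fixed prior $\varphi_{\tilde\xi_q}$. The ELBO in Eq. (7) of [4] is

$$\mathcal L(\theta)=\ell(\theta;Y)-\sum_qm_qJ_q(\xi_q),\qquad \ell(\theta;Y)=\mathbb E_S\log\mathcal N(Y;0,\Sigma_S),\tag{1}$$

where

$$J_q(\xi)=KL(\varphi_\xi\|\varphi_{\tilde\xi_q})=\sum_d\Big[\log\frac{\tilde\sigma_{qd}}{\sigma_d}+\frac{\sigma_d^2+(\mu_d-\tilde\mu_{qd})^2}{2\tilde\sigma_{qd}^2}-\frac12\Big].$$

Gaussian priors that vary within a component can be replaced by their normalized geometric mean, which changes (1) only by a constant.

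We write $\hat\theta$ for any measurable choice with $\mathcal L(\hat\theta)\ge\sup\mathcal L-1/N$. In Propositions 1 and 2, the proofs show that the supremum is finite with probability tending to one. The best white noise model has log likelihood $\mathcal L_0=-\frac N2\log(2\pi e\|Y\|^2/N)$.

### 2.3 Peak-to-Average Ratio and Over-fitting

Throughout, $D$ and $Q$ are fixed and $N\to\infty$. The inputs are *separated*: $\|x_j-x_k\|\ge\delta$ for $j\ne k$, with $\delta>0$ fixed. The data are $Y\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\Sigma_{\theta^0}$ for a fixed $\theta^0$. Matrix norms are spectral unless marked otherwise. Define

$$\bar f=v^0+\sum_qw_q^0,\qquad R=\limsup_{N\to\infty}\|\Sigma_0\|/\bar f\in[1,\infty).$$

On the *grid* $\{1,\dots,n\}^D$, with $N=n^D$, the data have spectral density

$$f(s)=v^0+\sum_qw^0_q\sum_{\tau\in\mathbb Z^D}k_{\xi^0_q}(\tau)e^{-2\pi is^T\tau}.$$

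Its average over $[0,1]^D$ is $\bar f$, and the norm of the Toeplitz matrix $\Sigma_0$ tends to $\max f$. Thus $R=\max f/\bar f$ is the peak-to-average ratio.

To measure over-fitting, let $\operatorname{gain}(y)=\ell(\hat\theta;y)-\log\mathcal N(y;0,\hat vI)$ be the improvement in fit due to the learned kernel. For an independent copy $Y'$ of $Y$, define

$$\Omega=\operatorname{gain}(Y)-\operatorname{gain}(Y').$$

## 3 Asymptotic Analysis of Approximate Inference for SM Kernel

This section determines 1) the learned kernel above the threshold, 2) the collapse below it, and 3) the behavior of the ELBO near the truth for every allocation.

### 3.1 Learned Kernel above the Threshold

Define the alignment of a component with the true covariance, and its penalized score, by

$$r(\xi)=\frac{\operatorname{tr}(K(\xi)\Sigma_0)}{\operatorname{tr}\Sigma_0},\qquad \Psi_q(\xi)=h(r(\xi))-J_q(\xi).$$

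Here $h(r)=r-1-\log r$ for $r\ge1$, and $h(r)=0$ for $r<1$.

**Proposition 1.** *Suppose that $M=o(N)$, and that $m_q>R$ and $m_q\ge\rho M$ for all $q$, with $\rho>0$ fixed. Then each $\hat\xi_q$ is tight in $\mathbb R^D\times(0,\infty)^D$, and*

$$\Psi_q(\hat\xi_q)=\max\Psi_q-o_P(1),\qquad \hat w_q=\frac{2m_q\bar f}{N}\Big[(r(\hat\xi_q)-1)_++o_P(1)\Big],\qquad \hat v=\bar f+o_P(1).$$

*Moreover, $\mathcal L(\hat\theta)=\mathcal L_0+\sum_qm_q\max\Psi_q+o_P(M)$ and $\Omega=o_P(M)$.*

Proposition 1 includes fixed allocations, for which $\Omega\to0$. It also shows that the components do not interact: each maximizes its own score, whatever the others explain. Its weight is set by the height of the spectrum and by its number of points. The noise parameter absorbs asymptotically all of the variance.

### 3.2 Collapse of Spectral Points below the Threshold

The condition $m_q>R$ cannot be improved.

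**Proposition 2 (Sharp Threshold).** *Consider the grid $\{1,\dots,n\}^D$ and a fixed allocation with no $m_q$ equal to $R$. Let $\mathcal B=\{q:m_q<R\}$. Then, in probability, for every $q$ and $d$,*

$$\frac{\log\hat\sigma_{qd}}{\log n}\to\begin{cases}-1,&q\in\mathcal B,\\ \phantom{-}0,&q\notin\mathcal B,\end{cases}\qquad \frac{\mathcal L(\hat\theta)-\mathcal L_0}{\log N}\to\sum_{q\in\mathcal B}(R-m_q),\qquad \frac{\Omega}{\log N}\to R\,|\mathcal B|.$$

*In addition, $\hat v\to\bar f$ and $\hat w_q\le N^{-1+o_P(1)}$.*

A component below the threshold thus reports an oscillation that stays coherent over a distance $n^{1+o(1)}$, although the true correlations have a fixed range. The threshold does not depend on the prior or on the number of fitted components.

The mechanism is as follows. A component of width $1/n$ can choose among about $N$ frequencies. The largest random fluctuation of the periodogram gains it $R\log N$ nats, and the KL term charges $m_q\log N$. Most of the proof consists in showing that no other width, and no interaction among nearly coincident points, does better.

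### 3.3 Inconsistency for Every Number of Spectral Points

Both propositions give $\hat w_q\to0$, so one may hope that a larger budget restores consistency. Let $\partial_{\rm sc}\mathcal L$ be the derivative at $t=0$ when $(w,v)$ is replaced by $(e^tw,e^tv)$.

**Proposition 3.** *Let $q$ be a component with $w_q^0>0$.*

*(a) If $\xi_q^0\ne\tilde\xi_q$, there is $c>0$ such that, with probability tending to one,*

$$|\partial_{\rm sc}\mathcal L(\theta)|+\|\nabla_{\xi_q}\mathcal L(\theta)\|\ge cN$$

*simultaneously for all allocations and all $\|\theta-\theta^0\|\le c$.*

*(b) Multiply the KL term by any $\beta_N\ge0$. For each $L$ there is $c>0$ such that, with probability tending to one, $\partial_{\rm sc}\mathcal L(\theta)\ge cN$ for all allocations with $m_q\le LN$ and all $\|\theta-\theta^0\|\le c$.*

*(c) If every $m_{q'}/N\to\infty$ and $\beta_NM/N\to0$, this reweighted objective equals $\log\mathcal N(Y;0,\Sigma_\theta)+o_P(N)$, uniformly on compact parameter sets.*

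Part (a) excludes local as well as global maximizers. Because it holds for all allocations at once, it covers allocations chosen from the data. Parts (b) and (c) show that reweighting the KL term repairs the objective only when the spectral points far outnumber the observations.

## 4 Related Work

Gal and Turner [7] used variational distributions on spectral points to reduce the over-fitting of the sparse spectrum $\mathcal{GP}$ [3]. The shared distributions and the objective (1) are due to Jung et al. [4, 5], and the same feature map is used in latent variable models [8].

The closest theoretical work is that of Potapczynski et al. [6]. They use Jensen's inequality to find the signs of the random feature biases in the two terms of the log likelihood. They show that these biases are $O(1/M)$ for a fixed dataset, and they study the learned parameters empirically. Proposition 3(b) rests on a lower bound for their Jensen gap that is uniform in $N$. Other guarantees concern how well features approximate a given kernel or $\mathcal{GP}$ [9, 10, 11]. Harvey et al. [12, 13] study ELBO-based selection of hyperparameters with variational distributions on the feature weights. To our knowledge, neither the maximizer of (1) nor a threshold for its collapse has been determined before.

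Several ideas come from other areas. Kernel alignment with a divergence constraint or penalty was proposed as a learning criterion in [14, 15]; Proposition 1 derives a criterion of this type from a likelihood. The growth of the periodogram maximum is classical [16], and it explains why selecting the number of sinusoids requires a sufficiently large multiple of $\log N$ as a penalty [17, 18]. That literature is the nearest antecedent of the constant $R$. In our problem the penalty depends on a continuously optimized width, and each component is a random cluster of frequencies. We control all widths at once by the PAC-Bayesian change of measure [19], applied over a grid of priors as in [20].

## 5 Examples

The following examples are analytical consequences of Section 3. No simulations are reported.

### 5.1 Threshold for a Single Spectral Peak

Take a time series with one true component, $w^0=v^0=1$ and $\mu^0=1/4$. Up to negligible aliasing, $R=\frac12+\frac1{4\sqrt{2\pi}\,\sigma^0}$. The table compares $R$ with the budgets of 3, 5 and 15 points per component used in [4].

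| $\sigma^0$ | $R$ | Smallest $m_q$ without collapse | Budgets that collapse |
|---|---|---|---|
| 0.05 | 2.49 | 3 | none |
| 0.02 | 5.49 | 6 | 3, 5 |
| 0.005 | 20.45 | 21 | 3, 5, 15 |

If each spectral point has its own variational distribution and weight, then $m_q=1$. Every non-white spectrum has $R>1$, so every component collapses. The KL term is effective only because several points share a distribution.

### 5.2 Components with a Common Prior

Assume the conditions of Proposition 1 on the grid, with one prior for all components, so that $J_q=J$. The true covariance is summable, so $r(\xi)$ converges uniformly to $r_\infty(\xi)=\int f\varphi_\xi/\bar f$.

For Lebesgue-almost every prior, $h(r_\infty)-J$ has a unique maximizer $\xi_*$. To see this, note that up to a constant,

$$-J(\xi)=\sum_d\big[\log\sigma_d+\lambda_{1d}\mu_d-\lambda_{2d}(\mu_d^2+\sigma_d^2)\big],$$

where $\lambda$ denotes the natural parameters of the prior. With that constant omitted, the maximum over $\xi$ is a finite convex function of $\lambda$, and hence is differentiable almost everywhere. Each maximizer supplies the subgradient $(\mu,-\mu^2-\sigma^2)$, which determines $\xi$.

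For such priors, every $\hat\xi_q$ tends to $\xi_*$, and in probability

$$\frac N{2M}\sum_q\hat w_qk_{\hat\xi_q}(\tau)\ \longrightarrow\ \bar f\,(r_\infty(\xi_*)-1)_+\,k_{\xi_*}(\tau).$$

The limit has at most one component, however many peaks the data have.

### 5.3 Sampling Strategy for Spectral Points

Proposition 2 of [4] allocates points in proportion to

$$w_q\Big[\sum_{j<k}\big(1+k_{\xi_q}(2\tau_{jk})+k_{\xi_q}^2(\tau_{jk})\big)\Big]^{1/2},$$

where $\tau_{jk}$ are the differences between inputs. For separated inputs, the sum is $\binom N2+O(N)$ on compact parameter sets. In Section 5.2, suppose that $r_\infty(\xi_*)>1$. Then the rule, evaluated at $\hat\theta$, returns the proportions $m_q/M+o_P(1)$. It reproduces whichever allocation was used for training.

## 6 Conclusion

We showed that the KL term of the SM kernel ELBO stops over-fitting when each component has more spectral points than the peak-to-average ratio of the spectrum, and fails when a component has fewer. We also identified the kernel learned above the threshold, and proved that no allocation recovers the true parameters unless the prior already matches the true components.

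Sharpness is proved on grids, and the boundary case $m_q=R$ remains open. Propositions 1 and 2 describe global maximizers, which a stochastic gradient run need not reach. Inputs that become dense in a bounded region are outside our assumptions, so we draw no conclusion about the UCI experiments of [4].

## 7 Broader Impact

SM parameters are often interpreted as the frequencies, coherence lengths and powers of physical signals. Our results show that, under this training objective, a narrow line or a large relative weight can be produced by the sampling budget alone. Comparing the budget with an estimate of $R$, and refitting with another allocation, are simple checks before making such an interpretation.

# Supplementary Material

The symbol $\mathbb E$ averages over spectral points, and $\mathbb E_Y$ over data. Constants $c,C>0$ may change between lines and do not depend on $N$. Outside Section C, where the allocation is fixed, they do not depend on the allocation either.

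## A Basic Estimates

Let $U(s)$ be the $N\times2$ matrix with rows $\sqrt{2/N}\,(\cos2\pi s^Tx_j,\ \sin2\pi s^Tx_j)$. Put

$$P(s)=U(s)U(s)^T,\qquad \eta(s)=\Big|\frac1N\sum_je^{4\pi is^Tx_j}\Big|.$$

The eigenvalues of $U(s)^TU(s)$ are $1\pm\eta(s)$. Therefore

$$\operatorname{tr}P=2,\qquad 1\le\|P\|\le2,\qquad (1-\eta)P\preceq P^2\preceq2P,\qquad \mathbb E_\xi P=\frac2NK(\xi).\tag{2}$$

**Lemma 1.** *Let $\Xi\subset\mathbb R^D\times(0,\infty)^D$ be compact.*

*(a) There is a Gaussian density $g$ such that $\varphi_\xi+\|\nabla_\xi\varphi_\xi\|\le Cg$ on $\Xi$, $\int Pg\preceq(C/N)I$ and $\int\eta^2g\le C/N$. On $\Xi$, the map $K$ is bounded and Lipschitz in spectral norm, uniformly in $N$.*

*(b) If $y\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|=O(1)$, then $\|y\|^2=\operatorname{tr}\Sigma+O_P(\sqrt N)$, and*

$$\sup_{\Xi}\big|y^TK(\xi)y-\operatorname{tr}(K(\xi)\Sigma)\big|=o_P(N),\qquad \sup_\Xi\mathbb E_\xi[\eta\,y^TPy]=o_P(1).$$

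*Proof.* We may take $\Xi$ convex. A sufficiently wide centered Gaussian $g$ gives the domination. Its Fourier transform $k_g$ has Gaussian decay, so separation gives $\max_j\sum_kk_g(x_j-x_k)\le C$. This bounds the row sums of $\int Pg$ by $C/N$. Likewise,

$$\int\eta^2g=N^{-2}\sum_{j,k}k_g(2x_j-2x_k)\le C/N.$$

The claims about $K$ follow from (2), $P\succeq0$ and $|\varphi_\xi-\varphi_{\xi'}|\le Cg\|\xi-\xi'\|$.

In (b), the forms $\|y\|^2$ and $y^TK(\xi)y$ have variance $O(N)$. A finite net and the Lipschitz bound give uniformity in $\xi$. The last supremum is at most $C\int\eta\,y^TPy\,g$, whose mean is at most $2C\|\Sigma\|\int\eta g=O(N^{-1/2})$. ∎

We next eliminate the noise variance. Set $a_q=Nw_q/(2m_qv)$. Let $U\in\mathbb R^{N\times2M}$ concatenate the blocks $U(s_{qi})$, and let $A$ be diagonal with entry $a_q$ for each column of component $q$. Then $\Sigma_S=v(I+UAU^T)$. Define $\Lambda=\log\det(I+UAU^T)$ and

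$$T=\|Y\|^2-Y^T(I+UAU^T)^{-1}Y=\|Y\|^2-\min_b\big\{\|Y-UA^{1/2}b\|^2+\|b\|^2\big\}.\tag{3}$$

Thus $0\le T\le\|\Pi_SY\|^2$, where $\Pi_S$ is the orthogonal projection onto the columns of $U$. Write $\bar T=\mathbb ET$, $\bar\Lambda=\mathbb E\Lambda$ and $v_*=(\|Y\|^2-\bar T)/N$. Substitution in (1) gives

$$\mathcal L=\mathcal L_0+\mathcal G-\frac N2\Big(\frac{v_*}v-1-\log\frac{v_*}v\Big),$$

where

$$\mathcal G=\mathcal F-\frac12\bar\Lambda-\sum_qm_qJ_q,\qquad \mathcal F=-\frac N2\log\Big(1-\frac{\bar T}{\|Y\|^2}\Big).\tag{4}$$

The function $\mathcal G$ depends only on $(a_q,\xi_q)_q$. It vanishes when all $a_q=0$ and $\xi_q=\tilde\xi_q$. Consequently, at $\hat\theta$,

$$\mathcal G\ge\sup\mathcal G-\frac1N\ge-\frac1N,\qquad \frac{\hat v}{v_*}\to1,\qquad \Omega=\frac{\bar T(Y)-\bar T(Y')}{2\hat v}.\tag{5}$$

## B Proof of Proposition 1

Lemma 2 evaluates the objective on compact sets. Lemma 3 controls it everywhere else.

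**Lemma 2.** *Let $M=o(N)$, and fix $\bar a<\infty$ and a compact $\Xi$. Uniformly over $a_q\in[0,\bar a]$ and $\xi_q\in\Xi$,*

$$\bar T=2\bar f\sum_qm_q\frac{a_q}{1+a_q}r(\xi_q)+o_P(M),\qquad \bar\Lambda=2\sum_qm_q\log(1+a_q)+o(M).$$

*Proof.* Put $\Gamma=A(I+A)^{-1}$, $H=U^TU-I$, $\Delta=\Gamma^{1/2}H\Gamma^{1/2}$ and $\zeta=\Gamma^{1/2}U^TY$. The Woodbury and determinant identities give

$$T=\zeta^T(I+\Delta)^{-1}\zeta,\qquad \Lambda=\log\det(I+A)+\log\det(I+\Delta).$$

Since $H\succeq-I$, we have $I+\Delta\succeq(1+\bar a)^{-1}I$. By (2), $\operatorname{tr}\Delta=0$. The inequality $0\le x-\log(1+x)\le x^2/(1+x)$ therefore yields

$$|\log\det(I+\Delta)|\le(1+\bar a)\|H\|_F^2.$$

Index the spectral points by $j\le M$. Independence and Lemma 1(a) give

$$\mathbb E\|H\|_F^2=2\sum_j\mathbb E\eta_j^2+\sum_{j\ne k}\operatorname{tr}(\mathbb EP_j\,\mathbb EP_k)\le CM^2/N.$$

This proves the formula for $\bar\Lambda$.

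Next, $|T-\|\zeta\|^2|\le(1+\bar a)\|\zeta\|\,\|H\Gamma U^TY\|$. Let $\gamma_j\in[0,1]$ be the entry of $\Gamma$ on block $j$, and let $G_j=\sum_{k\ne j}\gamma_kP_k$. The $j$-th block of $H\Gamma U^TY$ is

$$\gamma_j(U_j^TU_j-I)U_j^TY+U_j^TG_jY.$$

The matrix $G_j$ is independent of $U_j$, and

$$\mathbb E\|G_jY\|^2\le\|(\mathbb EG_j)Y\|^2+\sum_k\mathbb E\|P_kY\|^2\le C\frac MN\|Y\|^2.$$

Using $\mathbb EP_j\preceq(C/N)I$, $\eta_j^2\le\eta_j$ and Lemma 1(b), we obtain

$$\mathbb E\|H\Gamma U^TY\|^2\le2\sum_j\mathbb E[\eta_jY^TP_jY]+C\frac{M^2}{N^2}\|Y\|^2=o_P(M).$$

Finally,

$$\mathbb E\|\zeta\|^2=\frac2N\sum_qm_q\frac{a_q}{1+a_q}Y^TK(\xi_q)Y=O_P(M).$$

Cauchy–Schwarz and Lemma 1(b) finish the proof. ∎

**Lemma 3.** *Let $M\le M'=o(N)$. Let $\Pi(S)$ be a measurable family of orthogonal projections of rank at most $2M'$, not depending on $Y$. Set*

$$W(S)=-\frac N2\log\Big(1-\frac{\|\Pi(S)Y\|^2}{\|Y\|^2}\Big).$$

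*For each $\varepsilon>0$, simultaneously for all $\xi_1,\dots,\xi_Q$,*

$$\mathbb EW\le(R+\varepsilon)\sum_{q,d}\log_+\frac1{\sigma_{qd}}+\varepsilon\sum_qJ_q(\xi_q)+O_P(M').$$

*Proof.* **Step 1: fixed $S$.** The variable $W$ is invariant under scaling of $Y$. Scale $Y$ so that its covariance $\Sigma$ has norm one. Then $\operatorname{tr}\Sigma=N/R_N$, where $R_N=\|\Sigma_0\|/\bar f$.

For $u\ge0$, put $t=e^{2u/N}-1$. The event $W\ge u$ is the event $\|\Pi Y\|^2-t\|(I-\Pi)Y\|^2\ge0$. For $\alpha\in(0,1)$, Chernoff's bound with multiplier $\alpha/2$ gives

$$\Pr(W\ge u)\le\det(I+\alpha t\Sigma)^{-1/2}\det\big(I-\alpha(1+t)\,\Pi\Sigma(I+\alpha t\Sigma)^{-1}\Pi\big)^{-1/2}.$$

For $x\in[0,1]$, concavity gives $\log(1+\alpha tx)\ge x\log(1+\alpha t)$. The first factor is thus at most $(1+\alpha t)^{-N/(2R_N)}$. Since $\Sigma(I+\alpha t\Sigma)^{-1}\preceq(1+\alpha t)^{-1}I$, the second factor is at most $[(1+\alpha t)/(1-\alpha)]^{M'}$. Also $1+\alpha t\ge(1+t)^\alpha$. Hence, for large $N$,

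$$\Pr(W\ge u)\le(1-\alpha)^{-M'}\exp\Big[-\alpha\Big(\frac1{R_N}-\frac{2M'}N\Big)u\Big].$$

Choose $\alpha$ so close to one that the rate eventually exceeds $1/(R+\varepsilon/2)$. With $R'=R+\varepsilon$, integration gives

$$\sup_S\mathbb E_Ye^{W(S)/R'}\le C^{M'}.\tag{6}$$

**Step 2: a countable family of reference distributions.** In each coordinate $(q,d)$, consider the values $\sigma'=2^j$ and $\mu'=\tilde\mu_{qd}+l2^j$, with $j,l\in\mathbb Z$. Put $\varepsilon'=\varepsilon/R'$, and give each resulting tuple $\xi'$ the weight

$$\pi(\xi')=\prod_{q,d}\min(1,\sigma'_{qd})\cdot\exp\Big(-\varepsilon'\sum_qJ_q(\xi'_q)\Big).$$

The factor for one coordinate is at most $C\min(1,2^j)\,2^{j\varepsilon'}e^{-c4^j(1+l^2)}$. Since $\sum_le^{-c4^jl^2}\le C(1+2^{-j})$, the weights are summable. By (6) and Markov's inequality, the single random variable

$$Z=\sum_{\xi'}\pi(\xi')\,\mathbb E_{\xi'}e^{W/R'}$$

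satisfies $\log Z\le O_P(M')$.

**Step 3: change of measure.** Given any $\xi$, choose $\sigma'\le\sigma<2\sigma'$ in each coordinate, and round $\mu$ toward $\tilde\mu_{qd}$ to obtain $\mu'$. In that coordinate, $J_q$ and $\log_+(1/\sigma)$ each increase by at most $\log2$. The KL divergence from the original Gaussian to the rounded one is at most $2$. The divergence between the two laws of $S$ is thus at most $2DM$.

The Donsker–Varadhan inequality $\mathbb E_pF\le KL(p\|p')+\log\mathbb E_{p'}e^F$ now gives

$$\mathbb E_\xi W/R'\le2DM+\log Z+\log\frac1{\pi(\xi')}.$$

Substituting the definition of $\pi$ proves the lemma. ∎

**Proof of Proposition 1.** Apply Lemma 3 to $\Pi_S$. By (3) and Jensen's inequality, $\mathcal F\le\mathbb EW$. Also $\sum_d\log_+(1/\sigma_{qd})\le J_q+C$.

Choose $\varepsilon$ with $R+2\varepsilon<\lfloor R\rfloor+1$. Since $m_q$ is an integer larger than $R$, we have $m_q-R-2\varepsilon\ge cm_q\ge c\rho M$. Hence, over the entire parameter space,

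$$\mathcal G\le O_P(M)-cM\sum_qJ_q(\xi_q)-\tfrac12\bar\Lambda.$$

By (5), $J_q(\hat\xi_q)=O_P(1)$, and $\bar\Lambda=O_P(M)$ at $\hat\theta$. The sublevel sets of $J_q$ are compact, so $\hat\xi_q$ is tight.

Outside an event of arbitrarily small probability, all $\hat\xi_q$ therefore lie in a fixed compact $\Xi$, and $\bar\Lambda\le LM$ for a fixed $L$. Choose $\bar a$ with $2\rho\log(1+\bar a)>L+1$. The function $\Lambda$ is nondecreasing in each $a_q$. Lemma 2, applied to the values $\min(\hat a_q,\bar a)$, shows that every $\hat a_q<\bar a$ for large $N$.

For large $N$ we have $0\le r\le R+1$. Enlarge $\bar a$ beyond $R$, and enlarge $\Xi$ to contain the sets $\{J_q\le h(R+1)\}$. These sets contain all maximizers of $\Psi_q$, because $\Psi_q(\tilde\xi_q)\ge0$. On this compact region, Lemma 2 and (4) give, uniformly,

$$\mathcal G=\sum_qm_q\big[\psi(a_q,r(\xi_q))-J_q(\xi_q)\big]+o_P(M),\qquad \psi(a,r)=\frac{ar}{1+a}-\log(1+a).$$

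The function $\psi(\cdot,r)$ has the unique maximizer $(r-1)_+$ on $[0,\infty)$, with value $h(r)$. Therefore

$$\psi(\hat a_q,r(\hat\xi_q))-J_q(\hat\xi_q)\le\Psi_q(\hat\xi_q)\le\max\Psi_q.$$

By (5) and $m_q\ge\rho M$, both inequalities are tight up to $o_P(1)$. Continuity and compactness give $\hat a_q=(r(\hat\xi_q)-1)_++o_P(1)$.

Since $\bar T=O_P(M)$, we have $\hat v\to\bar f$. The formulas for $\hat w_q$ and $\mathcal L(\hat\theta)$ follow. Lemma 2 applies to $Y'$ with the same leading term, so (5) gives $\Omega=o_P(M)$. ∎

## C Proof of Proposition 2

In this section the inputs form the grid and the allocation is fixed. We use three classical facts.

- **Sign patterns** [21, Theorem 6.2.1]. For $p\ge k\ge2$, any $p$ real polynomials of degree at most $d$ in $k$ variables realize at most $(50dp/k)^k$ sign patterns in $\{-1,0,1\}^p$.
- **Gaussian maxima** [22]. If two centered Gaussian vectors satisfy $\mathrm E(y_i-y_j)^2\ge\mathrm E(z_i-z_j)^2$ for all $i,j$, then $\mathrm E\max y_i\ge\mathrm E\max z_i$. Also $\operatorname{Var}(\max y_i)\le\max\operatorname{Var}y_i$.
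- **Bernstein's inequality.** A 1-periodic trigonometric polynomial of degree at most $n$ has derivative bounded by $2\pi n$ times its supremum norm.

Let $\chi(s)$ be the cosine column of $U(s)$.

**Lemma 4.** *(a) $\sup_S\|\Pi_SY\|^2=O_P(\log N)$.*

*(b) Fix $\varepsilon\in(0,1)$. With probability tending to one, there are $\nu_1,\dots,\nu_Q\in[0,1]^D$ such that the $\chi(\nu_q)$ are orthonormal and $(\chi(\nu_q)^TY)^2\ge2(R-\varepsilon)\bar f\log N$.*

*Proof.* (a) The entries $u_x$ of $u=Ub$ are polynomials of degree at most $Dn+1$ in a fixed number of variables. These variables are the entries of $b$ and the numbers $\cos2\pi s_{qi,d}$ and $\sin2\pi s_{qi,d}$. The polynomials $u_x-l/N^2$, with $|l|\le N^2$, therefore realize $N^{O(1)}$ sign patterns.

Two unit vectors with the same pattern are within distance $N^{-3/2}$. So the unit vectors in the union of the ranges of all $\Pi_S$ have a deterministic $N^{-3/2}$-net of size $N^{O(1)}$. A Gaussian union bound on this net proves (a).

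(b) Choose cubes $I_1,\dots,I_Q\subset[0,1]^D$ on which $f>(R-\varepsilon/3)\bar f$, such that the $2Q$ sets $\pm I_q$ are disjoint modulo $\mathbb Z^D$. Each cube contains at least $cN$ points $\nu\in n^{-1}\mathbb Z^D$, and all the corresponding vectors $\chi(\nu)$ are orthonormal.

Let $\kappa$ be the true covariance function, including noise. The periodized matrix $\Sigma^{\rm per}_{xx'}=\sum_{l\in\mathbb Z^D}\kappa(x-x'+nl)$ satisfies $\Sigma^{\rm per}\chi(\nu)=f(\nu)\chi(\nu)$. Moreover,

$$\sum_{x,x'}\big|\Sigma^{\rm per}_{xx'}-[\Sigma_0]_{xx'}\big|\le n^{D-1}\sum_\tau\|\tau\|_1|\kappa(\tau)|=O(N/n).$$

The entries of $\chi$ are bounded by $\sqrt{2/N}$. Hence the variables $\chi(\nu)^TY$ have covariances $f(\nu)1_{\nu=\nu'}+O(1/n)$.

Compare them with independent centered Gaussians of variance $(R-\varepsilon/2)\bar f$. The expected maximum in each cube is then at least $(1-o(1))\sqrt{2(R-\varepsilon/2)\bar f\log N}$. The variance of that maximum is bounded, and (b) follows. ∎

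By Lemma 4(a), uniformly over all parameters,

$$\mathcal F=\frac{N\bar T}{2\|Y\|^2}+o_P(1)=\frac{\bar T}{2\bar f}+o_P(1)=O_P(\log N).\tag{7}$$

In particular, $\hat v\to\bar f$. Put $g_*=\sum_{q\in\mathcal B}(R-m_q)$, and fix $\varepsilon\in(0,1)$.

**Step 1: a lower bound on the optimum.** For $q\notin\mathcal B$, take $a_q=0$ and $\xi_q=\tilde\xi_q$. For $q\in\mathcal B$, take

$$\mu_q=\nu_q,\qquad \sigma_{qd}=n^{-1-\varepsilon},\qquad a_q=\log N.$$

Let $y_q=\chi(\nu_q)^TY$. In (3), choose $b$ supported on the first column of each component in $\mathcal B$, so that $UA^{1/2}b=\sum_{q\in\mathcal B}y_q\chi(s_{q1})$. Then $\|b\|^2=\sum_{\mathcal B} y_q^2/\log N=O_P(1)$.

We have $\|\chi(s)-\chi(\nu)\|\le Cn\|s-\nu\|$. Bernstein's inequality in each coordinate and Lemma 4(a) give, uniformly in $s$ and $\nu$,

$$|\chi(s)^TY-\chi(\nu)^TY|\le n\|s-\nu\|\,O_P(\sqrt{\log N}).$$

Since $\mathbb E\,n^2\|s_{q1}-\nu_q\|^2=Dn^{-2\varepsilon}$, replacing each $s_{q1}$ by $\nu_q$ changes the expectation of the resulting lower bound on $T$ by $o_P(1)$. Hence

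$$\bar T\ge\sum_{q\in\mathcal B}y_q^2-O_P(1).$$

Also $\bar\Lambda\le2M\log(1+2M\log N)$, and $J_q=(1+\varepsilon)\log N+O(1)$ for $q\in\mathcal B$. Since $\varepsilon$ is arbitrary, (7) and Lemma 4(b) yield

$$\sup\mathcal G\ge(g_*-o_P(1))\log N.\tag{8}$$

**Step 2: widths below $1/n$ give no further gain.** By (2), $\Lambda\ge\log(1+\max_qa_q)$. Equations (5) and (7) then imply $\log(1+\max_q\hat a_q)=O_P(\log N)$. After discarding an event of arbitrarily small probability, we may assume that $\max_q\hat a_q\le N^L$ for a fixed $L$.

Consider any parameters with $\max_q a_q\le N^L$. Set $\sigma^+_{qd}=\max(\sigma_{qd},n^{-1-\varepsilon})$ and $\xi^+=(\mu,\sigma^+)$. Couple the spectral points by

$$s_{qi}=\mu_q+\sigma_q\circ z_{qi},\qquad s^+_{qi}=\mu_q+\sigma_q^+\circ z_{qi},$$

where the $z_{qi}$ are standard Gaussian vectors. Outside an event of probability at most $N^{-2}$, all their coordinates are at most $n^{\varepsilon/2}$ in absolute value. In that case $|(s_{qi}-s^+_{qi})^Tx|\le Dn^{-\varepsilon/2}$ at every input $x$.

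Let $\Pi(S^+)$ project onto the span of the functions

$$x\mapsto x^\gamma\cos(2\pi x^Ts_{qi}^+),\qquad x\mapsto x^\gamma\sin(2\pi x^Ts_{qi}^+),$$

where $x^\gamma$ ranges over the monomials of degree less than $p$. Its rank is at most $2Mp^D$. Taylor's theorem, applied to $e^{2\pi i(s_{qi}-s_{qi}^+)^Tx}$, gives

$$\|(I-\Pi(S^+))UA^{1/2}\|\le C_pN^{L/2}n^{-p\varepsilon/2}\le1/N$$

for a fixed $p=p(L,\varepsilon)$ and all large $N$. For every $b$, the triangle and Cauchy–Schwarz inequalities then give

$$\|(I-\Pi(S^+))Y\|^2\le(1+N^{-2})\big(\|Y-UA^{1/2}b\|^2+\|b\|^2\big).$$

By (3), $T\le\|\Pi(S^+)Y\|^2+N^{-2}\|Y\|^2$. On the exceptional event we use $T\le\|Y\|^2$. Thus

$$\bar T\le\mathbb E_{\xi^+}\|\Pi(S^+)Y\|^2+2N^{-2}\|Y\|^2.$$

Let $W$ be as in Lemma 3 for this family of projections. By (7) and $-\log(1-x)\ge x$, we have $\mathcal F\le\mathbb E_{\xi^+}W+o_P(1)$. For large $n$, $J_q(\xi_q^+)\le J_q(\xi_q)$, because $J_q$ decreases in $\sigma_{qd}$ on $(0,\tilde\sigma_{qd})$. Lemma 3 therefore gives, uniformly over these parameters,

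$$\mathcal F\le(R+\varepsilon)\sum_{q,d}\min\Big\{\log_+\frac1{\sigma_{qd}},\ (1+\varepsilon)\log n\Big\}+\varepsilon\sum_qJ_q(\xi_q)+O_P(1).\tag{9}$$

**Step 3: identification of the maximizer.** Evaluate everything at $\hat\theta$, and put $t_{qd}=\log_+(1/\hat\sigma_{qd})/\log n$. By the formula for $J_q$, there is a constant $C_1$ such that

$$J_q(\hat\xi_q)+C_1=\Big(\sum_dt_{qd}+e_q\Big)\log n,\qquad\text{with } e_q\log n\ge c\|\hat\sigma_q\|^2.$$

Define the nonnegative variable

$$V=\sum_{q,d}|t_{qd}-1_{\mathcal B}(q)|+\sum_qe_q+\frac{\log(1+\max_q\hat a_q)}{\log n}.$$

Since $m_q\ne R$, for all $t\ge0$ we have

$$R\min(t,1)-m_qt\le(R-m_q)_+-c\,|t-1_{\mathcal B}(q)|.$$

Combining this with (4), (5), (8) and (9), and using $\log N=D\log n$, we obtain

$$Dg_*-o_P(1)\le\frac{\mathcal G}{\log n}\le Dg_*-(c-C\varepsilon)V+C\varepsilon+o_P(1).$$

Here $c$ and $C$ do not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $V\to0$ and $\mathcal G/\log N\to g_*$ in probability.

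In particular, $t_{qd}\to1_{\mathcal B}(q)$ and $\|\hat\sigma_q\|^2=o_P(\log n)$, which give the claimed exponents. Also $\hat a_q\le N^{o_P(1)}$, which gives the bound on $\hat w_q$.

Finally,

$$\mathcal F\ge\mathcal G+\sum_qm_qJ_q=(R|\mathcal B|+o_P(1))\log N,$$

and (9) gives the matching upper bound. Given $Y$, the mean of $\bar T(Y')$ is at most $2M\|\Sigma_0\|$. Equations (5) and (7) now give $\Omega/\log N\to R|\mathcal B|$. ∎

## D Proof of Proposition 3

For each component, put $\lambda_q=Nw_q/(2m_q)$ and $Z_q=\sum_i(P(s_{qi})-\mathbb EP(s_{qi}))$. Then $\Sigma_S=\Sigma_\theta+\sum_q\lambda_qZ_q$.

For (a) and (b), fix a compact neighborhood of $\theta^0$ on which $w_q\ge w^0_q/2$ and $v\ge v^0/2$. The stochastic errors below do not depend on the allocation, and by Lemma 1 they are uniform on this neighborhood.

**Part (b).** The KL term does not involve $(w,v)$, so

$$2\,\partial_{\rm sc}\mathcal L=\mathbb E[Y^T\Sigma_S^{-1}Y]-N.$$

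For every vector $u$, we have $Y^T\Sigma_S^{-1}Y\ge2u^TY-u^T\Sigma_Su$. Take

$$y=\Sigma_0^{-1}Y,\qquad u=y-tZ_qy,\qquad t=\frac{\lambda_q}{\|\Sigma_\theta\|+2\lambda_q}.$$

The summands of $Z_q$ are independent, centered and bounded above by $2I$. The mixed terms in $\mathbb EZ_q^3$ vanish, so $\mathbb EZ_q^3\preceq2\,\mathbb EZ_q^2$. Therefore

$$\mathbb E[Z_q\Sigma_S]=\lambda_q\mathbb EZ_q^2,\qquad \mathbb E[Z_q\Sigma_SZ_q]\preceq(\|\Sigma_\theta\|+2\lambda_q)\,\mathbb EZ_q^2.$$

Substitution gives

$$\mathbb E[Y^T\Sigma_S^{-1}Y]\ge Y^T\Sigma_0^{-1}Y-y^T(\Sigma_\theta-\Sigma_0)y+t\lambda_q\,y^T\mathbb E[Z_q^2]\,y.$$

The vector $y$ has covariance $\Sigma_0^{-1}$, whose norm is at most $1/v^0$. By (2) and Lemma 1,

$$\lambda_q\,y^T\mathbb E[Z_q^2]\,y=\frac{Nw_q}2\Big(\mathbb E_{\xi_q}\|Py\|^2-\|(\mathbb E_{\xi_q}P)y\|^2\Big)\ge w_q\operatorname{tr}(K(\xi_q)\Sigma_0^{-1})-o_P(N).$$

The trace is at least $N/\|\Sigma_0\|$. Also $Y^T\Sigma_0^{-1}Y=N+o_P(N)$ and $\|\Sigma_\theta-\Sigma_0\|\le C\|\theta-\theta^0\|$. Hence

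$$\frac{\partial_{\rm sc}\mathcal L(\theta)}N\ge c\min\Big(1,\frac N{m_q}\Big)-C\|\theta-\theta^0\|-o_P(1).$$

This proves (b).

**Part (a).** Write $l(S)=\log\mathcal N(Y;0,\Sigma_S)$. Let $l_{-i}$ be the same log density with covariance $\Sigma_{-i}=\Sigma_S-\lambda_qP(s_{qi})$. The function $l$ is bounded in $S$, and $l_{-i}$ does not depend on $s_{qi}$. Differentiating the Gaussian densities gives

$$\nabla_{\xi_q}\ell=\sum_{i=1}^{m_q}\mathbb E\big[(l-l_{-i})\,\nabla_{\xi_q}\log\varphi_{\xi_q}(s_{qi})\big].$$

Put $u_i=\Sigma_{-i}^{-1}Y$. This vector does not depend on $s_{qi}$, and $\|u_i\|\le\|Y\|/v$. The determinant and Woodbury identities give

$$|l-l_{-i}|\le\frac{\lambda_q}v+\frac{\lambda_q}2\,u_i^TP(s_{qi})\,u_i.$$

Integrate first over $s_{qi}$ and apply Lemma 1(a). This yields

$$\|\nabla_{\xi_q}\ell\|\le Cm_q\lambda_q\big(1+\|Y\|^2/N\big)\le CN,$$

where the last inequality holds on the event $\|Y\|^2\le2\bar fN$, whose probability tends to one.

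The only critical point of $J_q$ is $\tilde\xi_q$. So $\|\nabla J_q\|\ge c$ near $\xi_q^0$, and

$$\|\nabla_{\xi_q}\mathcal L\|\ge cm_q-CN.$$

For a large fixed $L$, this is at least $N$ whenever $m_q>LN$. Part (b) covers $m_q\le LN$.

**Part (c).** Let $E=\Sigma_S-\Sigma_\theta$ and $m_0=\min_qm_q$. On a compact parameter set, independence, (2) and Lemma 1 give $\mathbb EE^2\preceq C(N/m_0)I$. The resolvent identity then gives

$$0\preceq\mathbb E\Sigma_S^{-1}-\Sigma_\theta^{-1}=\Sigma_\theta^{-1}\,\mathbb E[E\Sigma_S^{-1}E]\,\Sigma_\theta^{-1}\preceq C(N/m_0)I.$$

By concavity of $\log\det$,

$$0\le\log\det\Sigma_\theta-\mathbb E\log\det\Sigma_S\le\operatorname{tr}(\Sigma_\theta\,\mathbb E\Sigma_S^{-1})-N\le CN^2/m_0.$$

The reweighted objective therefore differs from $\log\mathcal N(Y;0,\Sigma_\theta)$ by at most

$$C(N+\|Y\|^2)\frac N{m_0}+C\beta_NM=o_P(N).\qquad∎$$
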